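# A Short Finite-Time Analysis of Temporal Difference Learning with Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Lee (2024) bounded the error of tabular temporal-difference (TD) learning with a replay buffer of size $N$ and mini-batches of size $L$, under Markovian observations and for any constant step-size in $(0,1)$. We give a short, elementary proof of both their averaged iterate theorem and their final iterate theorem. The mean update contracts the Euclidean norm, and the noise is bounded by expanding one square, so both theorems follow from one scalar recursion. No concentration inequality, Lyapunov equation or coupling is needed. The proof allows every buffer size and initial distribution. It also improves the residual mean squared error from order $L^{-1/2}+N^{-1/2}$ to the sharp order $L^{-1}+N^{-1}$. We correct three slips in the published statements and show by example that the corrections are necessary.

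## 1 Introduction

Experience replay (Lin, 1992) became a standard component of reinforcement learning with the deep Q-network (Mnih et al., 2015). The agent stores its most recent transitions and learns from random mini-batches of them. Tabular TD-learning (Sutton, 1988) is the simplest setting in which to study this mechanism, and it already contains the main obstacle: the current iterate was computed from the same data that are about to be sampled again.

Lim and Lee (2024, Theorems 3.5 and 3.6) obtained finite-time bounds in this setting. They estimate two moments of three empirical statistics, using the matrix Bernstein inequality, a variance bound for Markov chains, and a comparison with a stationary trajectory. They then treat the averaged iterate by a Lyapunov equation and the final iterate by a separate expansion.

This paper replaces those steps with two observations.

1. By stationarity, the column sums of the mean update matrix equal its row sums. The matrix therefore contracts the Euclidean norm, in which the theorems are stated.
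2. The noise is one centered random matrix applied to a bounded vector. That matrix does not involve the iterate, and its second moment can be estimated directly.

The resulting bounds imply the two theorems with their constants, except where the printed statements are false. A factor $1/\mu_{\min}$ is missing from one initial-error term, an index is off by one in the other, and the mixing time of a one-state chain must be taken as $1$ rather than $0$. The first two corrections restore what the original proofs derive.

### 1.1 Related works

**Experience replay.** The closest work is Lim and Lee (2024), and we know of no other proof of their bounds. Di-Castro et al. (2022) prove asymptotic convergence of an actor-critic method with replay. Szlak and Shamir (2021) study Q-learning that alternates online and replayed updates. Nakul et al. (2026) replace uniform replay by a multiscale sampling rule.

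**Non-asymptotic analysis of TD-learning.** We use the linear system form of Lee and Kim (2022), as Lim and Lee do. Mitra (2025) gives a simple analysis without replay, under a restriction on the step-size. Xu et al. (2020) treat fresh Markovian mini-batches, also with a restricted step-size. Neither covers overlapping buffers.

The individual tools below are classical. Sutton (1988) used row and column sums to prove positive definiteness of the TD matrix, and passing from such sums to a spectral norm bound is Schur's test. Summing covariances is the usual way to control a Markovian batch; see Xu et al. (2020) and Beznosikov et al. (2023, Lemma 1) for bounds of this type. Boundedness of the iterates is standard and is also Lemma 3.1 of Lim and Lee. Our contribution is to show that these tools suffice. We prove each in the form needed.

## 2 Preliminaries

### 2.1 Markov chain

Let $P$ be an irreducible and aperiodic transition matrix on $\mathcal S=\{1,\dots,n\}$. Let $\mu$ be its stationary distribution and $\mu_{\min}:=\min_s\mu(s)$. Define

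$$
d(j):=\max_s\frac12\sum_{s'}|P^j(s,s')-\mu(s')|,\qquad t_{\rm mix}:=\min\{j\ge1:d(j)\le 1/4\}.
$$

With $\Pi:=\mathbf 1\mu^\top$, we have $2d(j)=\|P^j-\Pi\|_\infty$ and $P^{i+j}-\Pi=(P^i-\Pi)(P^j-\Pi)$. Hence $d(j+t_{\rm mix})\le d(j)/2$. Since $d\le1$, it follows that

$$
\sum_{j\ge0}d(j)\le 2t_{\rm mix}. \tag{1}
$$

### 2.2 Markov decision process

Consider a Markov decision process with state space $\mathcal S$, finite action space $\mathcal A$, discount factor $\gamma\in(0,1)$, and rewards satisfying $|r(s,a,s')|\le R_{\max}$ for some $R_{\max}>0$. A fixed policy $\pi$ induces a transition matrix $P$ as in Section 2.1.

We follow one trajectory under $\pi$, started at time $-N$ from an arbitrary distribution. The observation at time $u$ is $O_u:=(s_u,r_{u+1},s_{u+1})$.

### 2.3 Temporal difference learning

Let $R^\pi$ be the vector of expected one-step rewards. The value function satisfies

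$$
V^\pi=R^\pi+\gamma PV^\pi,\qquad \|V^\pi\|_\infty\le V_{\max}:=\frac{R_{\max}}{1-\gamma}.
$$

For $O=(s,r,s')$, the TD-error is

$$
\delta(O,V):=e_s\big(r+\gamma V(s')-V(s)\big),
$$

where $e_s$ is the $s$-th basis vector. With $D:=\operatorname{diag}(\mu)$, its stationary mean is

$$
\bar\delta(V):=D(R^\pi+\gamma PV-V)=(\gamma DP-D)(V-V^\pi). \tag{2}
$$

## 3 Main results

### 3.1 TD-learning with experience replay

Fix $\alpha\in(0,1)$ and integers $L,N\ge1$, and start from $\|V_0\|_\infty\le V_{\max}$. At time $k\ge0$ the buffer holds $O_{k-N+1},\dots,O_k$. Draw indices $I^k_1,\dots,I^k_L$ uniformly from $\{k-N+1,\dots,k\}$, independently of one another, of earlier draws and of the trajectory. Then set

$$
V_{k+1}=V_k+\frac{\alpha}{L}\sum_{i=1}^L\delta(O_{I^k_i},V_k). \tag{3}
$$

This is Algorithm 1 of Lim and Lee (2024).

**Lemma 3.1.** *For all $k\ge0$, $\|V_k\|_\infty\le V_{\max}$.*

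See Appendix A.1 for the proof.

### 3.2 Analysis framework

By (2), the update (3) can be written as

$$
V_{k+1}-V^\pi=A(V_k-V^\pi)+\alpha w_k, \tag{4}
$$

where

$$
A:=I-\alpha D+\alpha\gamma DP,\qquad w_k:=\frac1L\sum_{i=1}^L\delta(O_{I^k_i},V_k)-\bar\delta(V_k).
$$

Put $c:=(1-\gamma)\mu_{\min}$ and $\rho:=1-\alpha c$. The earlier analysis starts from $\|A\|_\infty\le\rho$. The same bound holds in the spectral norm, which makes a Lyapunov matrix unnecessary.

**Lemma 3.2.** *We have $\|A\|_2\le\rho$.*

See Appendix A.2 for the proof.

### 3.3 Bounds on noise

The mini-batch and the buffer enter the analysis only through

$$
\eta:=\sqrt{\frac1L+\frac{5t_{\rm mix}}N}.
$$

**Lemma 3.3.** *For all $k\ge0$, $\ \mathbb E\|w_k\|_2^2\le 24\,nV_{\max}^2\,\eta^2$.*

The proof, in Appendix A.3, factors out $V_k$ on each sample path before taking expectations. The dependence between the iterate and the buffer then plays no role.

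### 3.4 Averaged iterate convergence

Write

$$
\varepsilon_k:=\big(\mathbb E\|V_k-V^\pi\|_2^2\big)^{1/2},\qquad K:=\frac{V_{\max}^2}{c}=\frac{R_{\max}^2}{(1-\gamma)^3\mu_{\min}}.
$$

**Theorem 3.4 (Averaged iterate).** *For every initial distribution and all $T\ge1$,*

$$
\mathbb E\Big\|\frac1T\sum_{k=0}^{T-1}V_k-V^\pi\Big\|_2^2\le\frac1T\sum_{k=0}^{T-1}\varepsilon_k^2\le\frac{\varepsilon_0^2}{\alpha cT}+20nK\eta. \tag{5}
$$

This theorem and Theorem 3.5 are proved together in Appendix A.4.

### 3.5 Comparative analysis

Lim and Lee use the larger of the mixing times of $(s_u)$ and $(s_u,s_{u+1})$, which we denote by $\tau$. For $n\ge2$ we have $d(0)\ge1/2$, so their state mixing time equals ours and $\tau\ge t_{\rm mix}$. For $n=1$ their definition gives $0$, which must be replaced by $1$ (Example 3 in Appendix A.5).

Assuming $N>\tau$, their Theorem 3.5 bounds $\frac1T\sum_{k<T}\varepsilon_k^2$ by $\sum_{j=0}^4E_j^{\rm avg}$. The terms $E_3^{\rm avg}$ and $E_4^{\rm avg}$ are nonnegative and will not be needed. The others are

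$$
E_0^{\rm avg}=\frac{2n\varepsilon_0^2}{\alpha cT},\qquad E_1^{\rm avg}=32n^2K\sqrt{\frac{8\log(2n)}L},
$$

$$
E_2^{\rm avg}=64n^{7/2}|\mathcal A|K\sqrt{\frac\tau N}+\frac{2048n^2Kt_{\rm mix}}T.
$$

This bound follows from (5) term by term, because

$$
20nK\eta\le\frac{20nK}{\sqrt L}+45nK\sqrt{\frac\tau N}. \tag{6}
$$

Their second statement bounds $\mathbb E\|\frac1T\sum_{k=0}^{T}V_k-V^\pi\|_2$ by $\sum_j(E_j^{\rm avg})^{1/2}$. By Lemma 3.1, the extra summand $V_T/T$ increases the squared norm in (5) by at most $5nV_{\max}^2/T\le5nK/T$. The last term of $E_2^{\rm avg}$, unused so far, absorbs this. Jensen's inequality and subadditivity of the square root then give the statement.

The printed form of $E_0^{\rm avg}$ has $1-\gamma$ in place of $c$. The missing $\mu_{\min}$ is present in their Lemma 3.2 and is lost in the last step of their proof. Example 1 shows that it cannot be omitted in general. Still, (5) yields even the printed form in two cases:

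- If $\mu_{\min}\ge1/(2n)$, our initial term is at most the printed one.
- If $\alpha\ge1/(500nt_{\rm mix})$, our initial term is at most $4nK/(\alpha T)\le2000n^2Kt_{\rm mix}/T$, and $E_2^{\rm avg}$ absorbs it as well.

### 3.6 Final iterate convergence

**Theorem 3.5 (Final iterate).** *For every initial distribution and all $k\ge0$,*

$$
\varepsilon_k\le\rho^k\varepsilon_0+\frac{5\sqrt n\,V_{\max}}{c}\,\eta \tag{7}
$$

*and*

$$
\varepsilon_k^2\le\rho^{2k}\varepsilon_0^2+20nK\eta. \tag{8}
$$

Inequality (8) has the form of the earlier result. Inequality (7) is stronger for large $L$ and $N$. It gives a residual mean squared error of order $1/L+t_{\rm mix}/N$, and squaring and averaging gives the same order for the averaged iterate. Example 3 shows that the dependence of (7) on $L$ and $N$ is sharp.

### 3.7 Comparative analysis

Assuming a stationary start, Theorem 3.6 of Lim and Lee states

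$$
\varepsilon_k^2\le n\rho^{2k+2}\varepsilon_0^2+64n^2K\sqrt{\frac{8\log(2n)}L}+64n^{7/2}|\mathcal A|K\sqrt{\frac\tau N}+E_3^{\rm final}+E_4^{\rm final}, \tag{9}
$$

where the last two terms are nonnegative.

For $n\ge3$ we have $n\rho^2\ge n(1-1/n)^2>1$, so (6) and (8) imply (9) exactly as printed. For every $n$ they imply (9) with $\varepsilon_{k+1}^2$ on the left, which is the quantity estimated in the original proof. Example 2 shows that the unshifted statement can fail for $n=2$. Their bound on the expected norm again follows by taking square roots.

Table 1 compares the two proofs.

*Table 1: Ingredients of the two analyses.*

| Step | Lim and Lee (2024) | This paper |
|---|---|---|
| Noise estimates | Two moments of three statistics | One moment of one matrix |
| Mini-batch error | Matrix Bernstein inequality and tail integration | Expansion of a square |
| Buffer error | Variance bound for the state chain and the pair chain | The same expansion |
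| Initial distribution | Comparison with a stationary copy, or assumed stationary | No separate step |
| Final iterate | Expansion with weighted cross terms | Triangle inequality |
| Averaged iterate | Lyapunov equation | Average of (8) |

## 4 Conclusion

The finite-time bounds for tabular TD-learning with experience replay follow from a Euclidean contraction and one second-moment estimate. This argument also removes the assumptions on the buffer size and the initial distribution, and gives the sharp order in $L$ and $N$. We make no claim of optimality in $n$, $1-\gamma$ or $\mu_{\min}$. Lemmas 3.1 and 3.2 use the tabular structure and would need replacements under function approximation.

## A Appendix

### A.1 Proof of Lemma 3.1

Suppose $V_k$ lies in the cube $[-V_{\max},V_{\max}]^n$. Adding $\alpha\delta(O,V_k)$ replaces the coordinate $V_k(s)$ by $(1-\alpha)V_k(s)+\alpha(r+\gamma V_k(s'))$. The result stays in the cube, since $R_{\max}+\gamma V_{\max}=V_{\max}$. By (3), $V_{k+1}$ is an average of $L$ such vectors, so it lies in the cube too. ∎

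### A.2 Proof of Lemma 3.2

The entries of $A$ are nonnegative. Since $P\mathbf 1=\mathbf 1$ and $\mu^\top P=\mu^\top$, row $s$ and column $s$ of $A$ both sum to $1-\alpha(1-\gamma)\mu(s)\le\rho$. The Cauchy–Schwarz inequality in each row gives

$$
\|Ax\|_2^2=\sum_i\Big(\sum_jA_{ij}x_j\Big)^2\le\rho\sum_{i,j}A_{ij}x_j^2\le\rho^2\|x\|_2^2.\qquad∎
$$

### A.3 Proof of Lemma 3.3

We use the Frobenius norm and inner product on matrices. For $O=(s,r,s')$, write

$$
\delta(O,V)=G(O)\begin{bmatrix}V\\V_{\max}\end{bmatrix},\qquad G(O):=e_s\begin{bmatrix}\gamma e_{s'}^\top-e_s^\top&\ r/V_{\max}\end{bmatrix},
$$

and note that $\|G(O)\|_F\le\sqrt3$. Let $h(s)$ be the mean of $G(O)$ over a transition out of $s$, and set

$$
Z_u:=G(O_u)-\sum_s\mu(s)h(s).
$$

Then $\|h(s)\|_F\le\sqrt3$ and $\|Z_u\|_F\le2\sqrt3$. With $\bar Z:=\frac1L\sum_iZ_{I_i^k}$, Lemma 3.1 gives, on every sample path,

$$
\|w_k\|_2^2=\bigg\|\bar Z\begin{bmatrix}V_k\\V_{\max}\end{bmatrix}\bigg\|_2^2\le2nV_{\max}^2\|\bar Z\|_F^2. \tag{10}
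$$

For $u<v$, the Markov property gives

$$
\mathbb E[Z_v\mid O_{-N},\dots,O_u]=\sum_s\big(P^{v-u-1}(s_{u+1},s)-\mu(s)\big)h(s),
$$

which has norm at most $2\sqrt3\,d(v-u-1)$. Thus $\mathbb E\langle Z_u,Z_v\rangle\le12\,d(v-u-1)$, whatever the initial distribution.

For $i\ne j$, the pair $(I_i^k,I_j^k)$ is uniform over pairs of buffer positions and independent of the trajectory. By (1),

$$
\mathbb E\langle Z_{I_i^k},Z_{I_j^k}\rangle=\frac1{N^2}\sum_{u,v=k-N+1}^k\mathbb E\langle Z_u,Z_v\rangle\le\frac{12}N\Big(1+2\sum_{m\ge0}d(m)\Big)\le\frac{60t_{\rm mix}}N.
$$

Each of the $L$ terms with $i=j$ is at most $12$. Expanding the square therefore gives

$$
\mathbb E\|\bar Z\|_F^2\le\frac{12}L+\frac{60t_{\rm mix}}N=12\eta^2.
$$

Taking expectations in (10) proves the lemma. ∎

### A.4 Proof of Theorems 3.4 and 3.5

Apply the triangle inequality for the norm $(\mathbb E\|\cdot\|_2^2)^{1/2}$ to (4). Lemmas 3.2 and 3.3 give

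$$
\varepsilon_{k+1}\le\rho\,\varepsilon_k+5\alpha\sqrt n\,V_{\max}\eta.
$$

Iterating and using $1-\rho=\alpha c$ proves (7).

By Lemma 3.1, both $\varepsilon_k$ and $\rho^k\varepsilon_0$ are at most $2\sqrt n\,V_{\max}$. Hence

$$
\varepsilon_k^2-\rho^{2k}\varepsilon_0^2=(\varepsilon_k-\rho^k\varepsilon_0)(\varepsilon_k+\rho^k\varepsilon_0)\le\frac{5\sqrt n\,V_{\max}\eta}{c}\cdot4\sqrt n\,V_{\max}=20nK\eta,
$$

which is (8).

Averaging (8) over $k<T$ and using $\sum_k\rho^{2k}\le1/(\alpha c)$ gives the second inequality of (5). The first is convexity of the squared norm. ∎

### A.5 Examples

These examples justify the corrections in Sections 3.5 and 3.7 and are not used in the proofs. Each has $R_{\max}=1$ and a stationary start.

**Example 1 (The factor $1/\mu_{\min}$).** Take two states, one action, zero rewards, $\gamma=1/2$ and $V_0=e_1$. Let both rows of $P$ be $(p,1-p)$ with $p=1/100$. Then $V^\pi=0$, and the iterates stay in $[0,1]^2$.

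Let $q_k$ be the fraction of the $k$-th mini-batch that starts at state $1$. We have $V_{k+1}(1)\ge V_k(1)-\alpha q_k$ and $\mathbb Eq_k=p$. For $T>50$ and $\alpha=50/T$, this gives $\mathbb EV_k(1)\ge1/2$ for all $k\le T$. Therefore $\frac1T\sum_{k<T}\varepsilon_k^2\ge1/4$.

The printed initial term is $2n/(\alpha(1-\gamma)T)=0.16$, and all other terms vanish as $T,L,N\to\infty$. So the printed bound fails.

**Example 2 (The index).** In the same model take $p=1/2$, $\gamma=0.1$ and $\alpha=0.9$, so that $\rho=0.595$. At $k=0$ the left side of (9) equals $1$, while the right side tends to $2\rho^2<0.71$ as $L,N\to\infty$.

**Example 3 (One state, and sharpness).** Take one state, two equally likely actions with rewards $\pm1$, and $V_0=V^\pi=0$. Then $V_k=\alpha\sum_{j<k}\rho^{k-1-j}\hat r_j$, where $\hat r_j$ is the mean reward in the $j$-th mini-batch. The rewards are independent signs, so $\mathbb E[\hat r_i\hat r_j]\ge0$ for all $i,j$. For $k\ge1$ it follows that

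$$
\varepsilon_k^2\ge\alpha^2\,\mathbb E\hat r_{k-1}^2=\alpha^2\Big(\frac1L+\frac1N-\frac1{LN}\Big)\ge\frac{\alpha^2}2\Big(\frac1L+\frac1N\Big).
$$

This matches the order of (7) in $L$ and $N$. If the mixing times were taken to be $0$, the published bounds would tend to $0$ as $L\to\infty$ with $N$ fixed, contradicting this lower bound.
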